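# Uncomputable Lock-In: Access Starvation under Shared Features

Claude

*Autonomous unpublished manuscript*

## Abstract

When a safe fallback earns intermediate reward, on-policy learning can abandon a task before it has learned to solve it. A recent analysis of GRPO on one prompt shows that recovery from initial competence $q_0$ needs exposure $\Theta(1/q_0)$ but time $\exp[\Theta(1/q_0)]$. We determine how large this gap can become when finitely many such prompts, some already mastered, have logits linear in common parameters. We require all features to have nonnegative inner products, so that rewards arbitrarily close to 1 are attainable. If selection and competence features are orthogonal, the exponential law remains the worst case for the expected-update flow. Without orthogonality, no computable law holds. For every group size $G\ge2$ and every computable $f$, we construct an environment with 17 parameters and initializations indexed by $q_0$. In it, a target prompt still needs exposure $\Theta(1/q_0)$ and GRPO converges to the optimal reward, but recovery takes time at least $f(\lceil1/q_0\rceil)$. In one fixed environment, whether recovery ever occurs is undecidable. The same outcomes hold for sampled GRPO with Robbins–Monro step sizes, with probability tending to one as $q_0\to0$. The examples are worst-case constructions that rely on exact relations among features.

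## 1 Introduction

An on-policy learner practices only what it attempts. If wrong attempts score below a fallback such as abstention, reward improvement suppresses the attempts from which competence would develop. Anonymous (2026) calls this *selection–development lock-in* (SDL) and solves a three-response model of it under GRPO (Shao et al., 2024). There the practice required is polynomial in $1/q_0$ and the time to obtain it is exponential. That paper also classifies general learners, assuming a uniform power law for the support lost per unit of competence gained. The slowest class has time $\exp[\Theta(q_0^{-(\delta-1)})]$ for a phase exponent $\delta>1$.

How far can the barrier be raised without assuming such a law? We keep the responses, rewards and update rule of the canonical model and let several prompts share parameters linearly. Features are never negatively correlated, so an update along any feature weakly raises every logit. Removing the fallback then makes every prompt quick to learn.

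We obtain three results in this class.

1. With orthogonal selection and competence features, the expected-update flow recovers in time $\exp[O(1/q_0)]$ for any fixed set of prompts.
2. With overlapping features, recovery can be slower than any prescribed computable function, and whether it occurs is undecidable. The delay falls on a canonical prompt that carries weight $1-\varepsilon$ and has its own competence parameter. It persists under sampling with Robbins–Monro steps.
3. This lower bound cannot be raised. For a computable sequence of initializations from which the flow always recovers, recovery time has a computable upper bound.

Throughout the guaranteed delay, the flow has strictly rising reward and target competence and strictly falling support. These monotone trends therefore cannot tell temporary lock-in from permanent lock-in.

## 2 Related Work

**Support loss and abstention.** The closest work is Anonymous (2026), whose model and group formulas we use. Che et al. (2026) analyze collapse to abstention through a shared readout and derive the first-order GRPO drift at rare support. Huang et al. (2026) show that tabular REINFORCE can need $\exp[\Omega(\epsilon^{-1/2})]$ steps to reach accuracy $\epsilon$ despite constant initial coverage.

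**Barriers for policy gradients.** Li et al. (2023) prove a tabular lower bound that is doubly exponential in the effective horizon. Shared parameters can create plateaus (Schaul et al., 2019) and asymptotic failure (Lin et al., 2025), so permanent failure is not itself new. We know of no earlier result giving GRPO undecidable convergence, or finite delays above every computable rate.

**Non-gradient updates.** Patel et al. (2026) observe that GRPO with three reward levels can have nonzero curl. We compute the leading non-gradient term at rare support for every $G$ and isolate it with six nonnegatively correlated prompts.

**Computation by dynamical systems.** Fields that are piecewise constant can simulate machines (Asarin et al., 1995). We borrow the device of two alternately updated registers from Branicky (1995). Graça et al. (2008) give simulations that tolerate errors. Andrade et al. (2022) prove that replicator dynamics in matrix games is Turing complete, using fields built from generalized monomials, as ours are. Their discrete-time result covers bounded computations. Here a single learner improves a fixed reward, and the simulation survives discretization and sampling for infinite time.

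## 3 Problem Formulation

### 3.1 Canonical prompts

A *canonical prompt* has a correct attempt, a wrong attempt and a fallback. Their rewards are $1,0,\frac12$ and their probabilities are $pq,\ p(1-q),\ 1-p$. The *support* is $p=\sigma(\ell)$ and the *competence* is $q=\sigma(h)$, where $\sigma$ is the logistic function. A prompt is *mature* when $q\ge\frac12$. We also allow *mastered* prompts, on which $q\equiv1$.

GRPO draws $G\ge2$ responses, standardizes their rewards within the group, and averages the reward-weighted scores. Suppose a group has $n_+$ correct and $n_-$ wrong attempts, and put $k=n_++n_-$ and $d=n_+-n_-$. The logit updates are (Anonymous, 2026, Appendix A)

$$g_\ell=\frac{d(G-k)}{G\sqrt{kG-d^2}},\qquad g_h=\frac{n_+(G-d)(1-q)+n_-(G+d)q}{G\sqrt{kG-d^2}}.\tag{1}$$

Both are zero if $kG=d^2$. Write $\bar g_\ell(p,q)$ and $\bar g_h(p,q)$ for their expectations.

### 3.2 Shared features

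An *environment* is a finite set of prompts $o$ with positive weights $w_o$ summing to one and logits $\ell_o=\langle a_o,\theta\rangle$, $h_o=\langle b_o,\theta\rangle$. For a mastered prompt we set $b_o=0$ and $q_o=1$. The expected update and the reward are

$$v(\theta)=\sum_o w_o\big[\bar g_\ell(p_o,q_o)\,a_o+\bar g_h(p_o,q_o)\,b_o\big],\qquad J=\tfrac12+\sum_o w_op_o(q_o-\tfrac12).\tag{2}$$

The *flow* is $\dot\theta=v(\theta)$.

**Definition 1 (Cooperative environment).** *An environment is cooperative if all features $a_o,b_o$ have pairwise nonnegative inner products and are nonzero, apart from the $b_o$ of mastered prompts.*

In such an environment the sum of all features is a direction that raises every logit. Hence $\sup J=1$.

**Proposition 1 (Two bounded cases).** *Fix a cooperative environment and an initialization with every $q_o\ge q_0$, where $q_0\le\frac12$. There is a constant $C$, depending only on the environment and $G$, with the following properties.*

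*(a) Under forced access, meaning the flow with every $p_o$ replaced by 1, all competences reach $1-\epsilon$ by time $C(1/q_0+1/\epsilon)$.*

*(b) If $\langle a_o,b_{o'}\rangle=0$ for all $o,o'$, the flow makes prompt $o$ mature by time $e^{C/q_0}/p_o(0)$.*

In case (b), competence never falls. Each prompt can therefore exert only $O(1/q_0)$ of adverse selection before it matures. Appendix A gives the proof.

### 3.3 Runs and costs

One definition covers both the flow and the sampled algorithm.

**Definition 2 (Run).** *A measurable path $\theta(t)$, $t\ge0$, is a $D$-run if $|\theta(t)-\bar\theta(t)|\le D$ for all $t$, where $\bar\theta(t)=\theta(0)+\int_0^tv(\theta(t'))\,dt'$.*

The flow is a $0$-run. *Sampled GRPO* draws a prompt $o\sim w$ and a group at step $j$, then adds $\eta_j(g_\ell a_o+g_hb_o)$ to $\theta$. We use deterministic Robbins–Monro steps, meaning $\eta_j>0$, $\sum\eta_j=\infty$ and $\sum\eta_j^2<\infty$. Holding the $j$th iterate for time $\eta_j$ gives a path that is a $D$-run with probability $1-O(D^{-2})$, uniformly in the initialization (Appendix A).

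For a target prompt $*$, define the reversal time and the exposure by

$$T_{\rm rev}=\inf\{t:q_*(t)\ge\tfrac12\},\qquad I_{\rm rev}=\int_0^{T_{\rm rev}}p_*(t)\,dt .$$

The exposure clock of Anonymous (2026) has an extra factor $(1-p_*)^{G-1}$, so it is no larger. We call the target *private* if $b_*$ is nonzero and orthogonal to every other feature, including $a_*$. Its competence then changes only through its own attempts.

## 4 Theoretical Analysis

### 4.1 Recovery as halting

A three-counter machine has finitely many states and three nonnegative integer counters, which it can increment, decrement and test for zero. With the input in the first counter, such machines compute every partial computable function (Minsky, 1967).

**Theorem 1 (Lock-in simulates computation).** *Fix $G\ge2$, $\varepsilon,p_0\in(0,1)$ and a three-counter machine $M$. There is a cooperative environment in $\mathbb R^{17}$ with a private target of weight $1-\varepsilon$. For each $n$ and $0<q_0\le e^{-n^5}$, it has an explicit initialization with $(p_*,q_*)=(p_0,q_0)$.*

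*Let $H\le\infty$ be the running time of $M$ on input $n$. For every $D\ge0$ and all sufficiently large $n$, every $D$-run from this initialization satisfies the following.*

*(i) Initially, every other prompt has success probability $p_oq_o>q_0$.*

*(ii) If $H=\infty$, then $T_{\rm rev}=\infty$, every $p_o\to0$, and $J\to\frac12$.*

*(iii) If $H<\infty$, then $\exp(2^Hn^4)\le T_{\rm rev}<\infty$, $I_{\rm rev}=\Theta(1/q_0)$, and $J\to1$. The constants in $\Theta$ do not depend on $n$ or $q_0$.*

*(iv) If $D=0$, then for $t<\exp(2^Hn^4)$, both $J$ and $q_*$ strictly increase and every $p_o$ strictly decreases.*

*In particular, (ii) and (iii) hold for sampled GRPO with probability tending to one as $n\to\infty$.*

Trained alone, our target is the canonical system with equal learning rates, so $\log T_{\rm rev}\sim1/(2q_0)$ (Anonymous, 2026, Theorem 2). The additional delay comes from prompts of total weight $\varepsilon$.

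**Corollary 1 (The worst-case barrier).** *Fix $G\ge2$ and rational $\varepsilon,p_0\in(0,1)$. The following hold for the flow, in cooperative environments in $\mathbb R^{17}$ with a private target of weight $1-\varepsilon$ and initial support $p_0$.*

*(a) For every computable $f:\mathbb N\to\mathbb N$, there is an environment with an initialization for each small $q_0$, in which $q_0$ is the target's competence and the lowest of all competences, such that $J\to1$ and*

$$\boxed{\ I_{\rm rev}=\Theta(1/q_0),\qquad f(\lceil1/q_0\rceil)\le T_{\rm rev}<\infty.\ }$$

*(b) For one computable environment and a computable sequence of initializations, it is undecidable whether $T_{\rm rev}<\infty$, and whether $J\to1$.*

*(c) In any computable environment, if $T_{\rm rev}$ is finite along a computable sequence of initializations, then it is bounded by a computable function of the index.*

Table 1 collects the bounds. They are consistent with the conditional classification of Anonymous (2026). Our target has $\dot q_*\asymp p_*q_*^2$ before maturity, as in the canonical model, but its support loss obeys no uniform power law.

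**Table 1: Time to maturity for the flow, at fixed initial target support.**

| Setting | Worst-case time |
|---|---|
| Cooperative, forced access | $O(1/q_0)$ |
| One canonical prompt (Anonymous, 2026) | $\exp[\Theta(1/q_0)]$ |
| Cooperative, selection orthogonal to competence | $\exp[\Theta(1/q_0)]$ |
| Cooperative, recovery guaranteed | Above any prescribed computable function |

### 4.2 A second-order term that is not a gradient

At rare support, groups with one attempt dominate, and their expected update is a gradient. Groups with two attempts supply a correction that is not. Define

$$A=2G\sqrt{G-1}-(G-1)\sqrt{2G-4},\qquad B=A-\tfrac{G-1}{2}\big(\sqrt{2G}-\sqrt{2G-4}\big).$$

Then $A-B>0$ and $2B-A=2G\sqrt{G-1}-(G-1)\sqrt{2G}>0$. Hence

$$0<B<A<2B.\tag{3}$$

Given $\ell=\langle a,\theta\rangle$ and $h=\langle b,\theta\rangle$, the *block* $(a,b)$ consists of six prompts. One is mastered and has selection logit $\ell$. The other five have competence logit $h$ and selection logits

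$$\ell,\quad \ell+h,\quad \ell+h,\quad \ell+2h,\quad \ell+2h .$$

**Proposition 2 (Block update).** *Put $x=e^\ell$ and $y=e^h$. Uniformly for $0<x\le1$ and $y>0$, the six expected updates sum to $\Gamma_1a+\Gamma_2b$, where*

$$(\Gamma_1,\Gamma_2)=-x^2y\,\big[(A,B)+O(x+y+y^2/x)\big].\tag{4}$$

*The gradient in $(\ell,h)$ of the sum of their expected rewards has the same form, with $(2,1)$ in place of $(A,B)$.*

The block's rate depends on $2a+b$, while its direction is $-(Aa+Bb)$. Because $A\ne2B$, these two vectors can be chosen independently. Appendix B gives the calculation.

### 4.3 From blocks to a support valley

Appendix C describes a piecewise constant field that simulates $M$ and tolerates errors near its discontinuities. We assign one block to each piece, so that the right block has the largest rate in each region.

A large common component makes all features nonnegatively correlated. It also makes every step of the computation deepen the target's support valley. The target is therefore starved for as long as the machine runs.

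If the machine halts, it raises the support of one mastered prompt. The updates of that prompt then dominate and make every block mature. After this, only the target can lower its own support, and it eventually recovers. Appendix D proves these three stages.

## 5 Conclusion

The exponential law of SDL extends to cooperative sets of prompts whose selection and competence features are orthogonal. Once these features overlap, linear logits, attainable reward and fast learning under forced access do not imply any computable bound on recovery.

**Limitations and future work.** The construction uses many prompts, exact cancellations and an initialization that encodes the input. It says nothing about how common long delays are. The unmastered auxiliary prompts lose competence during lock-in. We do not treat sampling with a constant step size, KL penalties or adaptive optimizers. Without standardization the expected update is a multiple of $\nabla J$ and our blocks lose their extra freedom. We leave the decidability of that case open.

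## Reproducibility Statement

There are no experiments. Appendices A–E contain the proofs.

## References

G. P. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.

Anonymous. Selection–development lock-in: Access starvation in on-policy learning. Submitted to ICLR 2027, 2026.

E. Asarin, O. Maler, and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, 138, 1995.

M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science*, 138, 1995.

X. Che, Y. Yuan, W. Zhao, and C. Yu. Abstention as an action can kill both the reward gradient and the KL anchor. arXiv:2608.00301, 2026.

D. S. Graça, M. L. Campagnolo, and J. Buescu. Computability with polynomial differential equations. *Advances in Applied Mathematics*, 40, 2008.

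A. Huang, N. Jiang, S. M. Kakade, S. Malladi, A. Krishnamurthy, and D. J. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 201, 2023.

M. Q. Lin et al. Rethinking the global convergence of softmax policy gradient with linear function approximation. Preprint, 2025.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

N. Patel, F. Wang, and I. S. Dhillon. ODRPO: Ordinal decompositions of discrete rewards for robust policy optimization. arXiv:2605.12667, 2026.

T. Schaul, D. Borsa, J. Modayil, and R. Pascanu. Ray interference: A source of plateaus in deep reinforcement learning. Preprint, 2019.

Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

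## A Group Statistics and Upper Bounds

### A.1 Drift estimates

Put $\gamma=\sqrt{2G-4}/G$. From (1),

$$\begin{aligned}\mathbb E[(g_\ell,g_h)\mid k=1]&=\tfrac{\sqrt{G-1}}G\,\big(2q-1,\ 2q(1-q)\big),\\ \mathbb E[(g_\ell,g_h)\mid k=2]&=\big(\gamma(2q-1),\ (\gamma+\sqrt{2/G})\,q(1-q)\big).\end{aligned}\tag{5}$$

For $1\le k<G$, pairing $d$ with $-d$ shows that $\mathbb E[g_\ell\mid k]$ has the sign of $2q-1$. For $k\in\{0,G\}$ it vanishes. Thus $\bar g_\ell$ has the sign of $2q-1$ when $0<p<1$, and

$$\sqrt{G-1}\,p(1-p)^{G-1}|2q-1|\le|\bar g_\ell|\le Cp(1-p),\qquad \bar g_\ell(p,1)\asymp p(1-p).\tag{6}$$

The first lower bound uses $k=1$. The last uses $k=1$ and $k=G-1$.

The polynomial $\bar g_h$ vanishes at $p=0$, $q=0$ and $q=1$, so it is at most $Cpq(1-q)$. Every group has $g_h\ge0$. Groups with $k=1$ or $k=G$ contribute at least a constant times $[p(1-p)^{G-1}+p^G]\,q(1-q)$. Hence, uniformly on $[0,1]^2$,

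$$\bar g_h\asymp pq(1-q).\tag{7}$$

### A.2 Proof of Proposition 1

In both cases, cooperativity and (7) give $\dot h_o\ge c\,p_oq_o(1-q_o)$ for each unmastered prompt, with $c>0$. In (a) this gives $\dot q_o\ge cq_o^2(1-q_o)^2$, which integrates to the claim.

In (b) it gives $-\frac d{dt}e^{-h_o}\ge cp_o/4$ before maturity. Each prompt thus has exposure $O(1/q_0)$ while immature, and it never becomes immature again. Only immature prompts lower selection logits. By (6), each $\ell_o$ therefore falls by at most $C'/q_0$ in total, so $p_o(t)\ge p_o(0)e^{-C'/q_0}$. Dividing the exposure bound by this quantity proves (b). □

### A.3 Sampled paths are runs

At update times, $\theta-\bar\theta$ is a martingale whose $j$th increment has norm at most $C\eta_j$. By Doob's inequality, its norm ever exceeds $D/2$ with probability at most $4C^2\sum\eta_j^2/D^2$. Between updates, $\bar\theta$ moves by at most $C\sup_j\eta_j$, which is below $D/2$ for large $D$.

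## B Proof of Proposition 2

Write $\bar g=(\bar g_\ell,\bar g_h)$. A group has $k$ attempts with probability $\binom Gkx^k(1+x)^{-G}$. By (5),

$$\bar g=\sqrt{G-1}\;\nabla_{\ell,h}\big[x(2q-1)\big]+x^2R(x,q),\tag{8}$$

where $R$ is smooth on $[0,1]^2$. Since $\bar g$ is bounded, the last term is $O(\min\{x,x^2\})$ for all $x>0$. Also $\bar g(p,1)=-\bar g(p,0)$, so $R(x,1)=-R(x,0)$. Collecting the $x^2$ terms from $k=1$ and $k=2$ gives

$$\partial_qR(0,0)=-2G\sqrt{G-1}\,(1,1)+\binom G2\big(2\gamma,\ \gamma+\sqrt{2/G}\big)=-(A,B).$$

Now sum (8) over the block, using the chain rule. The first terms add up to $\sqrt{G-1}$ times the gradient of

$$x+x\,\frac{y-1}{y+1}\,(1+2y+2y^2)=\frac{2xy^3}{1+y}.$$

This gradient is $O(xy^3)$.

The two prompts with selection logit $\ell$ have total remainder

$$x^2[R(x,q)-R(x,0)]=-x^2y\,(A,B)+O(x^3y+x^2y^2),$$

because $0\le y-q\le y^2$. The prompts with logit $\ell+h$ have remainder $O(x^2y^2)$. Those with logit $\ell+2h$ have remainder $O(\min\{xy^2,x^2y^4\})=O(x^2y^2+xy^3)$. This proves (4).

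For the reward, replace $\bar g$ by $\big(p(1-p)(q-\frac12),\,pq(1-q)\big)$. This satisfies (8) with $\frac12$ in place of $\sqrt{G-1}$, and it has the same antisymmetry. Since $p(1-p)=x-2x^2+O(x^3)$ and $p=x-x^2+O(x^3)$, now $\partial_qR(0,0)=-(2,1)$. The same argument applies. □

## C An Error-Tolerant Counter Machine

### C.1 Tests and velocities

Number the states of $M$ as $1,\dots,Q$, with initial state 1. A configuration $c\in\mathbb Z^4$ lists the state and the three counters. Its *type* $j$ records the state and which counters are zero. One step adds a vector $\delta_j$ to $c$, with $\delta_j=0$ for halting types.

The simulator has coordinates $z=(\xi,r,r',u)\in\mathbb R^2\times\mathbb R^5\times\mathbb R^5\times\mathbb R$. They are an oscillator, two registers and a halting signal. A register $r=(r_0,\dots,r_4)$ stores $c$ as a positive multiple of $(1,c)$. The linear map

$$F_jr=2\big(r+r_0(0,\delta_j)\big)$$

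performs one step and doubles the scale.

The *tests* $\varphi_1,\dots,\varphi_L$ are the following linear forms, none of which involves $u$:

- the forms $\varphi_1=\xi_1$ and $\varphi_2=\xi_2$;
- the type tests $r_1-(i+\frac12)r_0$ for $1\le i<Q$, and $r_i-\frac12r_0$ for $i=2,3,4$;
- the coordinates of $r'-r$, and of $F_jr-r'$ for every type $j$.

A vector $s\in\{\pm1\}^L$ assigns a sign to each test. Its signs on the type tests specify a type $j(s)$, chosen arbitrarily if they are inconsistent. Define the velocity $V_s\in\mathbb R^{13}$ by these rules:

- The velocity of $\xi$ is $(s_1-2s_2,\ 2s_1+s_2)$.
- If $s_1=s_2=1$, the velocity of $r'_i$ is the sign assigned to $(F_{j(s)}r-r')_i$. Otherwise it is zero.
- If $s_1=s_2=-1$, the velocity of $r_i$ is the sign assigned to $(r'-r)_i$. Otherwise it is zero.
- The velocity of $u$ is a constant $\Lambda\ge4$ if $s_1=s_2=1$ and $j(s)$ is halting. Otherwise it is $-1$.

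Put $N=n^4$. The initial point $z^n$ has

$$\xi=(N,-N),\qquad r=r'=n^2(1,1,n,0,0),\qquad u=-N.$$

A Lipschitz path $z(\tau)$, defined on an interval starting at $\tau=N$, is *admissible* if $z(N)=z^n$ and, almost everywhere,

$$\frac{dz}{d\tau}\in\operatorname{conv}\big\{V_s:\ s_i=\operatorname{sign}\varphi_i(z)\text{ whenever }|\varphi_i(z)|>2\log\tau\big\}.$$

On such a path $-\tau\le u\le\Lambda\tau$, and all other coordinates have magnitude at most $3\tau$. Hence $\sum_i|\varphi_i(z)|\le C_0\tau$ for a constant $C_0$ independent of $\Lambda$. We fix $\Lambda=4C_0+4$.

### C.2 Correctness

**Proposition 3 (Halting signal).** *For large $n$, every admissible path has $u=-\tau$ whenever $\tau\le\tau_H:=\frac95\,2^HN$. If $H<\infty$ and the path is defined for all $\tau\ge N$, then $u\ge\Lambda\tau/4$ on some interval $[2T,\frac52T]$ with $T\ge N$.*

*Proof.* The arguments below apply for as long as the path is defined.

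*The oscillator.* Call $\{|\xi_1|\le2\log\tau\}$ and $\{|\xi_2|\le2\log\tau\}$ the strips. Outside them, one of $|\xi_1|,|\xi_2|$ falls at speed 1 and the other grows at speed 3. So $|\xi|_1-2\tau$ is constant there, and it starts at zero. The first strip is entered at time $T_0=2N-O(\log N)$.

Suppose the strip around the positive $\xi_1$-axis is entered at time $T$, with $\xi_1=(2+o(1))T$. There $d\xi_2/d\tau\ge1$, so the path crosses into the first quadrant in time $O(\log T)$. This changes $|\xi|_1-2\tau$ by $O(\log T)$. The other three crossings are rotations of this one.

By induction, $|\xi|_1=2\tau+O(\log^2\tau)$, and successive entry times satisfy $T_{j+1}=(3+o(1))T_j$, uniformly in $j$ as $n\to\infty$. In particular,

$$\tfrac95\,2^jN\le T_j\le4^{j+1}N .$$

Round $i\ge0$ is the interval $[T_{4i},T_{4i+4}]$. During it, $\log\tau=O(m_i)$, where $m_i=i+\log n$. The register $r'$ can move only in the first quadrant and its adjacent strips. The register $r$ can move only in the third quadrant and its adjacent strips.

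*The registers.* Let $c_i$ be the configuration after $i$ steps, so $|c_i|=O(n+i)$. We claim that at the start of round $i$,

$$r=U_i(1,c_i+\zeta_i),\quad r'=r+O(m_i),\quad (3/2)^in^2\le U_i\le3^in^2,\quad |\zeta_i|_\infty\le\tfrac14 .$$

This holds for $i=0$ with $\zeta_0=0$. Assume it through round $i$. Until $r$ next moves, every type test has the correct sign and magnitude at least $U_i/4>2\log\tau$. So every permitted $s$ has the type $j$ of $c_i$.

In the first quadrant, each coordinate of $F_jr-r'$ shrinks in magnitude at unit speed while that magnitude exceeds $2\log\tau$. It starts at $O(3^in^2(n+i))$, and the passage lasts at least $16^in^4$. Each adjacent strip adds $O(m_i)$. Thus $r'=F_jr+O(m_i)$ once $r'$ stops moving. In the same way, the third quadrant brings $r$ within $O(m_i)$ of $r'$.

The new register is therefore $2U_i(1,c_{i+1}+\zeta_i)+O(m_i)$. This gives

$$U_{i+1}=2U_i+O(m_i),\qquad |\zeta_{i+1}-\zeta_i|=O\!\left(\frac{(n+i)\,m_i}{(3/2)^in^2}\right).$$

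The last bound sums over all $i$ to $O(\log n/n)$, which closes the induction.

*The signal.* The type is read correctly whenever $s_1=s_2=1$ is permitted. So $u=-\tau$ until $T=T_{4H}\ge\tau_H$, and forever if $H=\infty$. If $H<\infty$, then $u$ has velocity $\Lambda$ from $T+O(\log T)$ until $(3+o(1))T$. On $[2T,\frac52T]$ we get $u\ge(0.9\Lambda-1.1)T\ge\frac58\Lambda T\ge\Lambda\tau/4$. □

## D Proof of Theorem 1

We first choose a large constant $K$, depending on $M$ and $G$, and then take $n$ large. In this appendix, constants in $O(\cdot)$ depend only on $M$ and $G$. The letter $C$ denotes constants that may also depend on $K,D,\varepsilon,p_0$, and $\pm C$ denotes a term of at most that magnitude. Barred logits, such as $\bar h_*$, are evaluated at $\bar\theta$.

### D.1 The environment

Extend the $z$-space by orthonormal vectors $e_1,\dots,e_4$, and let $e_u$ be the unit vector of the coordinate $u$. Identify tests with vectors, and put $\Phi_s=\sum_is_i\varphi_i$. Set

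$$\mathbf a=Ke_1+e_2,\quad \mathbf b=Ke_2,\quad \mathbf m=2\mathbf a+\mathbf b,\quad \mathbf d=A\mathbf a+B\mathbf b,\quad \kappa=\frac{\langle\mathbf m,\mathbf d\rangle}{\langle\mathbf b,\mathbf d\rangle}.$$

Then $\langle\mathbf a,\mathbf d\rangle=AK^2+O(K)$ and $\langle\mathbf b,\mathbf d\rangle=BK^2+O(K)$. So $\kappa=1+2A/B+O(1/K)$, which lies in $(3,5)$ by (3).

Since $A\ne2B$, there are vectors $a_s',b_s'$ in the $z$-space, independent of $K$, with

$$2a_s'+b_s'=\Phi_s,\qquad Aa_s'+Bb_s'=-V_s .$$

The environment contains:

- for each $s$, the block $(a_s,b_s)=(\mathbf a+a_s',\ \mathbf b+b_s')$, with logits $\ell_s,h_s$;
- a mastered *release prompt* $R$, with $a_R=\kappa\mathbf b+e_u$;
- the target, with $a_*=9Ke_1+K^3e_3$ and $b_*=|a_*|e_4$.

Every prompt other than the target has weight $w=\varepsilon/(6\cdot2^L+1)$.

Inner products among the $a_s,b_s,a_R$ are at least $K-O(1)>0$. Moreover,

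$$\langle a_*,a_s\rangle=9K^2,\qquad\langle a_*,b_s\rangle=\langle a_*,a_R\rangle=0,$$

and $b_*$ is orthogonal to all other features. Block features are nonnegative combinations of $a_s$ and $b_s$. Hence the environment is cooperative and the target is private. We will also use

$$\langle a_R-\mathbf m,\mathbf d\rangle=0,\qquad \beta:=\langle a_R-\mathbf m,a_R\rangle=\kappa(\kappa-1)K^2+O(K)\ge5K^2 .$$

Initialize at $\theta(0)=z^n-N\mathbf d+\theta_3(0)e_3+\theta_4(0)e_4$, choosing the last two coordinates so that $p_*=p_0$ and $q_*=q_0$. All other logits then have magnitude at most $Cn^4$. This proves (i).

### D.2 Three clocks

Along a $D$-run, define

$$\dot\tau=w\sum_se^{2\ell_s+h_s},\qquad \dot\lambda=w\,\bar g_\ell(p_R,1),\qquad \dot\Delta=-(1-\varepsilon)\,\bar g_\ell(p_*,q_*),$$

with $\tau(0)=N$ and $\lambda(0)=\Delta(0)=0$. These measure the activity of the blocks, the release prompt and the target. We have

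$$\dot\tau=we^{\langle\mathbf m,\theta\rangle}Z(\theta),\qquad Z=\prod_i2\cosh\varphi_i .$$

By (4), the blocks contribute $\dot\tau(\mathbb EV_s-\mathbf d)$ to leading order, where $s$ has probability $e^{\langle\Phi_s,\theta\rangle}/Z(\theta)$. Under this law, $s_i$ disagrees with the sign of $\varphi_i(\theta)$ with probability at most $e^{-2|\varphi_i(\theta)|}$.

Let $\hat V$ be the mean of $V_s$ conditioned on agreement for all $i$ with $|\varphi_i(\theta)|>\log\tau$. Then $|\hat V-\mathbb EV_s|=O(\tau^{-2})$. Define $z=z^n+\int\hat V\,d\tau$, let $u$ be its signal coordinate, and define the error $E$ by

$$\bar\theta=z-\tau\mathbf d+\lambda a_R-\Delta a_*+\theta_3(0)e_3+\bar\theta_4e_4+E .\tag{9}$$

Then $E(0)=0$. Whenever all $\ell_s\le0$, Proposition 2 gives

$$|\dot E|\le C\dot\tau\Big[\tau^{-2}+\max_s\big(e^{\ell_s}+e^{h_s}+e^{2h_s-\ell_s}\big)\Big].\tag{10}$$

The tests vanish on $e_u,e_1,\dots,e_4$. While $|E|\le1$, we therefore have $|\varphi_i(\theta)-\varphi_i(z)|\le C\le\log\tau$. So $z$, as a function of $\tau$, is admissible, and $0\le\log Z(z)\le C_0\tau+C$.

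### D.3 Lock-in

Let $t_1\le\infty$ be the first time at which one of the following fails:

$$|E|<1,\qquad \Delta<N/K^3,\qquad \bar h_*<-n^5/2,\qquad \lambda<\tau/K.\tag{11}$$

Up to $t_1$ we have $q_*\le\frac14$, so $\Delta$ increases from zero. Taking inner products in (9) gives

$$\begin{aligned}(\ell_s,\,h_s,\,\ell_R)&=-(A,\ B,\ 2A+B)\,K^2\tau+O(K\tau),\\ \ell_*&=-9AK^2(\tau-N)-|a_*|^2\Delta\pm C,\\ \log\dot\tau&=-\langle\mathbf m,\mathbf d\rangle\tau+\langle\mathbf m,a_R\rangle\lambda-18K^2\Delta+\log Z(z)\pm C .\end{aligned}\tag{12}$$

Since $\ell_R<0$, (6) gives $\log\dot\lambda=\ell_R\pm C$. Hence

$$\log\frac{d\lambda}{d\tau}=u+\beta\lambda+18K^2\Delta-\log Z(z)\pm C.\tag{13}$$

*Only the last condition in (11) can fail.* We check the other three in turn.

First, (3) and (12) show that $\ell_s$, $h_s$ and $2h_s-\ell_s$ are all at most $-\tau$. Integrating (10) gives $|E|\le C/N$.

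Second, $\dot\Delta\le Ce^{\ell_*}$. Together with (12) and $|a_*|^2=K^6+81K^2$, this gives

$$\frac{d\Delta}{d\tau}\le C\exp\big(9AK^2N-\tau-K^6\Delta\big).$$

So $e^{K^6\Delta}\le1+Ce^{9AK^2N-N}$, and $\Delta\le9AN/K^4\le N/(2K^3)$.

Third, $\ell_*\le C$ and $q_*\le\frac14$, so (6) gives $p_*\le C\dot\Delta$. By (7), $\bar h_*$ rises by at most $C\Delta\le Cn^4$ from an initial value of at most $1-n^5$.

*The last condition holds while $\tau\le\tau_H$.* In this range $u=-\tau$ by Proposition 3, and $18K^2\Delta\le\tau/2$. So (13) gives $e^{-\beta\lambda}\,d\lambda/d\tau\le Ce^{-\tau/2}$. Integrating yields $\beta\lambda\le1$, and then

$$d\lambda/d\tau\le Ce^{-\tau/2}.\tag{14}$$

By (12), $e^{-C\tau}\le\dot\tau\le e^{-\tau}$ up to $t_1$. The lower bound shows that $\tau\to\infty$ if $t_1=\infty$. The upper bound gives $e^\tau\le e^N+t$, so $\tau<\tau_H$ for all finite $t\le\exp(2^HN)$. Therefore

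$$T_{\rm rev}\ge t_1\ge\exp(2^HN).\tag{15}$$

If $H=\infty$, then $t_1=\infty$ and every selection logit tends to $-\infty$ by (12). This proves (ii).

*Monotonicity.* Let $D=0$ and $t<\exp(2^HN)$. By (9), (10) and (14),

$$\dot\theta=\dot\tau\,(\hat V-\mathbf d+o(1))-\dot\Delta a_*+\dot\theta_4e_4,$$

uniformly as $n\to\infty$. Since $\hat V\perp a_*$, it follows that

$$\dot\ell_s\le-\dot\tau,\qquad\dot h_s\le-\dot\tau,\qquad-C\dot\tau\le\dot\ell_R<0,\qquad\dot\ell_*<0 .$$

So every support decreases. By (7), $q_*$ increases, and hence so does $p_*(q_*-\frac12)$. By the reward part of Proposition 2, the blocks contribute at least $w\sum_se^{2\ell_s+h_s}\dot\tau=\dot\tau^2$ to $\dot J$. The release prompt subtracts at most $C\dot\lambda\dot\tau$, which is $o(\dot\tau^2)$ by (14). This proves (iv).

### D.4 Release

From now on let $H<\infty$. Suppose $t_1$ were infinite. Then Proposition 3 and (13) would give $d\lambda/d\tau\ge e^{\tau-C}$ on $[2T,\frac52T]$, contradicting $\lambda<\tau/K$.

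So $t_1<\infty$. Put $\tau_1=\tau(t_1)\ge\frac95N$. At $t_1$ we have $\beta\lambda\ge5K\tau_1$ and $u\ge-\tau_1$. Since $we^{2\ell_s+h_s}\le\dot\tau$, (13) gives

$$2\ell_s+h_s-\ell_R\le-4K\tau_1\quad\text{for every }s.\tag{16}$$

For $t\ge t_1$, put $\mu=\lambda(t)-\lambda(t_1)$. Apart from the $e_4$-coordinate,

$$\bar\theta(t)=\bar\theta(t_1)+\mu a_R+E',$$

where $E'$ collects the block updates and the target's selection update. Let $t_2$ be the first time at which $|E'|=1$ or $\langle\mathbf b,\bar\theta\rangle=K\tau_1$.

Write $\chi=\langle\mathbf b,\bar\theta\rangle/(K^2\tau_1)$. Up to $t_2$ we have $-B-O(1/K)\le\chi\le1/K$, and hence $\mu=O(\tau_1)$. Recall that $\langle\mathbf a,a_R\rangle=\kappa K$ and $\langle a_*,a_R\rangle=0$. In units of $K^2\tau_1$, and up to errors $O(1/K)$, we obtain

$$\ell_s=-A,\qquad h_s=\chi,\qquad\ell_R=\kappa\chi,\qquad\ell_*\le-4A .$$

The last bound uses $9(\tau_1-N)\ge4\tau_1$. In the same units and with the same errors,

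$$\ell_s+3h_s+|\ell_R|\le-A+(\kappa-3)B=A-2B<0,\qquad \ell_*+|\ell_R|\le B-2A<0 .$$

It remains to bound $2\ell_s+h_s+|\ell_R|$. If $\ell_R>0$, then $\chi=O(1/K)$, so it equals $-2A$ in these units. If $\ell_R\le0$, then by (16) its actual value is at most $-4K\tau_1-\beta\mu+C$. Thus all three quantities are at most $-\tau_1$.

For $x\le1$, (4) bounds a block's update by $C(x^2y+xy^3)$. By (6), the target's selection update is at most $Ce^{\ell_*}$, and $\dot\lambda\ge e^{-|\ell_R|}/C$. Consequently

$$|\dot E'|\le Ce^{-\tau_1}\dot\lambda,\qquad |E'|\le Ce^{-\tau_1}\mu<\tfrac12 .$$

Before $t_2$, $\mu$ is bounded and $\dot\lambda$ is bounded away from zero. So $t_2<\infty$ and $\langle\mathbf b,\bar\theta(t_2)\rangle=K\tau_1$. Every block then has

$$\bar h_s(t_2)\ge K\tau_1-O(\tau_1)\ge\tau_1>D|b_s| .$$

### D.5 Recovery

As long as $\bar h_s>D|b_s|$ for all $s$, every prompt other than the target is mature at $\theta$. All their coefficients in (2) are then nonnegative. The target's features are orthogonal to each $b_s$, so cooperativity makes each $\bar h_s$ nondecreasing. The condition therefore persists for all $t\ge t_2$.

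Now only the target can lower $\bar\ell_*$, and $d\bar\ell_*/dt\ge-Ce^{\bar\ell_*}$. So $e^{-\bar\ell_*}$ grows at most linearly, and $\int^\infty p_*\,dt=\infty$. The logit $\bar h_*$ is nondecreasing. If it were bounded, (7) would bound its derivative below by a positive multiple of $p_*$, a contradiction. Hence $\bar h_*\to\infty$ and $T_{\rm rev}<\infty$.

Eventually every competence exceeds $\frac12$ by a fixed margin, and all barred logits are nondecreasing. If one of them stayed bounded, its own term in (2) would give it a derivative bounded away from zero, by (6) or (7). So all logits tend to $+\infty$ and $J\to1$.

Finally, before $T_{\rm rev}$, privacy and (7) give $d\bar h_*/dt\asymp p_*e^{\bar h_*}$. Since $|\bar h_*(T_{\rm rev})|\le C$,

$$I_{\rm rev}\asymp e^{-\bar h_*(0)}-e^{-\bar h_*(T_{\rm rev})}\asymp1/q_0 .$$

Together with (15), this proves (iii). The statement about sampled GRPO follows from Appendix A.3 by taking first $D$ and then $n$ large. □

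## E Proof of Corollary 1

(a) Let $M$ compute the total function $n\mapsto n+\max\{f(k):k\le3^{(n+1)^5}\}$. A counter changes by at most one per step, so $H$ is at least this maximum. Given $q_0$, apply Theorem 1 with $n=\lfloor(\log(1/q_0))^{1/5}\rfloor$. Then $q_0\le e^{-n^5}$ and $\lceil1/q_0\rceil\le3^{(n+1)^5}$, so $T_{\rm rev}\ge H\ge f(\lceil1/q_0\rceil)$.

(b) Let $M$ have an undecidable halting set, and take $q_0=e^{-n^5}$. With $K$ and $C_0$ integers, the weights are rational, the features are algebraic and the initializations are computable. For all but finitely many $n$, each of the two properties is equivalent to halting.

(c) The field $v$ is computable, bounded and globally Lipschitz. Euler's method with its standard error bound therefore computes $h_*(t)$ to any precision at integer times. For a private target, $h_*$ is strictly increasing by (7). A search over integer times and precisions thus eventually certifies $h_*(t)>0$, and the time it finds is a computable upper bound on $T_{\rm rev}$. □
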